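\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{H}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathcal{X}^{*}}
\newcommand{\Xh}{\hat{\mathcal{X}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Much Nonconvexity Does Dual Total-Variation Tensor Completion Need? Sharp Rates at a Fixed Sampling Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
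\maketitle

\begin{abstract}
Dual total variation (DTV) completes a tensor from exponential-family observations by applying the transformed L1 function, with internal parameter $a$, to the entries and the singular values of its gradient tensors. The known error bound is strongest in the nearly convex range of large $a$ and deteriorates as $a\to0$. We show that the worst-case error behaves in the opposite way. We study global minimizers for $p\times p\times p$ tensors, with $p$ a power of two, periodic differences, the unitary Fourier transform, and nearly uniform sampling at a fixed ratio. Over bounded tensors of tubal rank at most $r$, we determine the optimally tuned mean squared error up to constant factors for every $a\in(0,\infty]$. It has the minimax order $r/p$ for $a\le(rp^2)^{1/6}$, then grows like $a^{6/7}$, and has order $(r/p)^{3/4}$ for $a\ge(p^5/r)^{1/8}$. The excess over the minimax rate occurs on one explicit tensor, simultaneously for all values of the two regularization parameters. If each gradient also has at most $s$ nonzero entries, where $s\ge rp^2$, we obtain an upper bound with four regimes. Three are sharp up to constants. The fourth is sharp up to a logarithm for minimizers that do not touch the box constraint.
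\end{abstract}

\noindent\emph{Keywords.} Tensor completion, Total variation, Transformed L1, Exponential-family noise, Lower bound.

\bigskip
\noindent\textbf{Nomenclature}
\begin{description}[leftmargin=9em,style=sameline]
\small
\item[$p,\ N$:] Side length and number of entries, $N=p^3$
\item[$n,\ \kappa$:] Sample size and sampling ratio, $\kappa=n/N$
\item[$r,\ s$:] Bounds on the tubal rank and on the gradient sparsity
\item[$d$:] $rp^2$, the order of the number of degrees of freedom at tubal rank $r$
\item[{$\X^{[\omega]}$:}] The $\omega$-th Fourier slice of $\X$
\item[$\sigma_i(A)$:] The $i$-th largest singular value of $A$
\item[$\|A\|,\ \|A\|_*$:] Spectral norm and nuclear norm of $A$
\item[$\mathcal{E}_o$:] The tensor with entry $1$ at index $o$ and $0$ elsewhere
\item[$\X_J$:] $\X$ with all entries outside the index set $J$ set to zero
\end{description}

\section{Introduction}
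Videos and multispectral images are often recorded with missing entries, and the recorded values may be real numbers, counts or bits. Their gradient tensors tend to be both sparse and of low rank. Cao, Chen, Zhao, Li and Cichocki~\cite{Cao} built both properties into a family of estimators, TDTV$_a$, which is convex at $a=\infty$ and becomes less convex as $a$ decreases. This paper asks how far the error bound for that family can be improved.

\subsection{Notation and Problem Setup}
\paragraph{Notation} We write $[p]=\{1,\dots,p\}$, and $\times_k$ is the mode-$k$ product. The letters $c,C$ denote positive constants that depend only on the constants in H1--H4 below. They may change from line to line, and they never depend on $p,n,r,s,a$ or the regularization parameters. We write $x\asymp y$ if $cy\le x\le Cy$.

\paragraph{Tensor Completion Problem} An unknown $\Xs\in\mathbb{R}^{p\times p\times p}$ is observed through $n$ independent pairs $(w_t,Y_t)$. The index $w_t$ is random, and $Y_t$ follows an exponential family with natural parameter $\Xs_{w_t}$. The error of an estimate is $\mse(\Xh)=\|\Xh-\Xs\|_F^2/N$. Throughout, $p$ is a power of two larger than a suitable constant.

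\subsection{Related Work on Total-Variation Regularization}
Total variation (TV) regularization goes back to~\cite{ROF}. Error bounds for the anisotropic version were proved for denoising by H\"utter and Rigollet~\cite{HR} and for completion by Cai, Choi and Wei~\cite{CCW}. Correlated TV replaces the $\ell_1$ norm of the gradient by its nuclear norm. It was introduced for matrices in~\cite{Peng}, extended to tensors in~\cite{Wang}, and applied to Poisson data in~\cite{Feng}.

The closest work is~\cite{Cao}, which combines the two penalties and makes both concave. For cubic tensors with entries bounded by $\alpha$, and for $a\ge c\alpha\sqrt N$, its Theorem~1 gives an upper bound of order $rps^2\log p/n$. Its Theorem~2 gives a minimax lower bound of order $rp^2/n$ over tensors of tubal rank at most $r$. The upper bound becomes loose as $a\to0$, and Remark~4 of~\cite{Cao} leaves that range open, although the best experimental results there use $a=0.5$.

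\subsection{Motivation and Contribution}
The gap between these bounds could come from the analysis, from the tuning, or from the estimator itself. Separating the three requires lower bounds on the estimator that hold for every tuning. We prove such bounds, together with upper bounds, for global minimizers with periodic differences, the unitary Fourier transform and nearly uniform sampling.
\begin{itemize}
\item At a fixed sampling ratio, we find the order of the optimally tuned risk over tensors of tubal rank at most $r$, for all $a$ and $r$ (Corollary~\ref{cor}). For $a\ge c\alpha\sqrt N$ it exceeds the minimax rate by the factor $(p/r)^{1/4}$. In that range, neither a better proof nor a better tuning can close the gap.
\item For small $a$ the gap does close. If $Cp^2\log p\le n\le N$ and $a\le(rp^2)^{1/6}\sqrt{N/n}$, the risk is at most $Crp^2/n$, with no logarithmic factor (Theorem~\ref{thm1}).
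\item At a fixed sampling ratio and for $s\ge rp^2$, we determine the effect of gradient sparsity, apart from one regime in which our lower bound is partial (Theorem~\ref{thm2}). For $a\ge1$ and $s\ge2rp^2$, we also show that the relation between the two regularization parameters assumed in~\cite{Cao} forces a worst-case error of at least $cs/N$, whatever the rank.
\end{itemize}

Section II reviews further literature, and Section III collects definitions and tools. Section IV states and discusses the results, and Section V concludes. The main proofs are in the appendices.

\section{Related Works}
\subsection{Nonconvex Low-Rank Estimation}
Nuclear-norm matrix completion is minimax optimal up to logarithms~\cite{Klopp}, also under exponential-family noise~\cite{Lafond}. Rank penalties are known to attain optimal rates in multivariate regression~\cite{BSW}. Zhao, Wang and Lou~\cite{ZWL} analyzed the transformed L1 penalty on the singular values of the matrix itself. They obtained a nearly optimal rate for large $a$ and a slower bound for small $a$. The loss that we find for large $a$ has no counterpart there, because it is caused by the difference operator.

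\subsection{Lower Bounds for Penalized Estimators}
Bellec~\cite{Bellec} bounded the error of least squares with a seminorm penalty from below by two quantities: a noise barrier, which excludes weak regularization, and a large signal bias, which excludes strong regularization. Our lower bound follows this two-sided plan. Lower bounds for two-dimensional TV denoising appear in~\cite{CG}, and limits of combining convex penalties in~\cite{Oymak}. Zhang, Wainwright and Jordan~\cite{ZWJ} constructed bad local minima for separable, possibly nonconvex, penalties in sparse regression. These results do not cover global minimizers of a concave spectral penalty on gradients.

\section{Preliminaries}
\begin{definition}[Fourier slices and tubal rank]
For $\omega\in[p]$ let $f_\omega(i)=p^{-1/2}e^{-2\pi\mathrm{i}\omega i/p}$ and $\X^{[\omega]}=\sum_i f_\omega(i)\X(:,:,i)$. The tubal rank of $\X$ is $\max_\omega\operatorname{rank}\X^{[\omega]}$.
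\end{definition}

\begin{definition}[gradient tensor~\cite{Wang}]
Let $(Dx)_i=x_{i+1}-x_i$, with indices modulo $p$, and let $\nabla_k\X=\X\times_kD$ for $k=1,2,3$.
\end{definition}
We have $\|\nabla_k\X\|_F\le2\|\X\|_F$ and, with $\tau_\omega=e^{2\pi\mathrm{i}\omega/p}-1$,
\begin{equation}\label{slices}
(\nabla_1\X)^{[\omega]}=D\X^{[\omega]},\qquad(\nabla_2\X)^{[\omega]}=\X^{[\omega]}D^T,\qquad(\nabla_3\X)^{[\omega]}=\tau_\omega\X^{[\omega]}.
\end{equation}
Definition~10 of~\cite{Cao} omits the wrap-around row of $D$, which leaves $\nabla_3\X$ one slice shorter than the transform. We keep that row, as~\cite{Wang} does and as the FFT step of the algorithm in~\cite{Cao} requires.

\begin{definition}[the two penalties~\cite{Cao}]
Let $\psi_a(x)=ax/(a+x)$ for $0<a<\infty$, and $\psi_\infty(x)=x$. Put
\[
\sC_a(\X)=\sum_{k=1}^3\sum_{\omega,i}\psi_a\big(\sigma_i((\nabla_k\X)^{[\omega]})\big),\qquad
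\sT_a(\X)=\sum_{k=1}^3\sum_o\psi_a\big(|(\nabla_k\X)_o|\big).
\]
\end{definition}
The regularizers TCTV$_a$ and TATV$_a$ of~\cite{Cao}, taken over all three modes, are $\frac{1+1/a}{3}\sC_a$ and $\frac{1+1/a}{3}\sT_a$. We often use the bounds $\frac12\min(x,a)\le\psi_a(x)\le\min(x,a)$.

\begin{proposition}[singular value perturbation]\label{mirsky}
For complex square matrices $A,B$ of the same size,
\[
\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2,\qquad
\sum_i|\psi(\sigma_i(A))-\psi(\sigma_i(B))|\le\sum_i\psi(\sigma_i(A-B)),
\]
where $\psi:[0,\infty)\to[0,\infty)$ is any concave function with $\psi(0)=0$.
\end{proposition}
The first inequality is Mirsky's~\cite{Mirsky}. The second is proved in~\cite{YueSo} and~\cite[Theorem~1]{Aud}. It implies that $\sC_a$, like $\sT_a$, is subadditive.

\begin{proposition}[contraction with an offset~\cite{MZ}]\label{contr}
Let $\varepsilon_t$ be independent uniform signs. If $|g_t(x)-g_t(y)|\le|h_t(x)-h_t(y)|$ for all $t,x,y$, then for every function $R$,
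\[
\Ex\sup_x\Big\{\sum_t\varepsilon_tg_t(x)-R(x)\Big\}\le\Ex\sup_x\Big\{\sum_t\varepsilon_th_t(x)-R(x)\Big\}.
\]
\end{proposition}

\begin{proposition}[{\cite[Theorem~4.4.5]{Ver}}]\label{subg}
A real $K\times K$ matrix with independent centered entries of sub-Gaussian norm at most $b$ has spectral norm at most $Cb\sqrt K$ with probability at least $1-2e^{-K}$.
\end{proposition}

\section{The Risk of DTV Completion with Exponential-Family Noise}
\subsection{Observation Model and Estimator}
The pairs $(w_t,Y_t)$ are i.i.d., with $\Prob(w_t=o)=\pi_o$. Given $w_t=o$, the variable $Y_t$ has density $\exp(\Xs_oy-F(\Xs_o))$ with respect to a fixed measure. Its mean is $F'(\Xs_o)$ and its variance is $F''(\Xs_o)$. Let $\mathbb{B}=\{\X:\|\X\|_\infty\le\alpha\}$. A \emph{TDTV$_a$ estimate} is any global minimizer $\Xh$ over $\mathbb{B}$ of $L+P$, where
\begin{equation}\label{model}
L(\X)=\sum_{t=1}^n\big(F(\X_{w_t})-Y_t\X_{w_t}\big),\qquad P(\X)=\lambda\,\sC_a(\X)+\eta\,\sT_a(\X),\qquad\lambda,\eta\ge0.
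\end{equation}
This is model (18) of~\cite{Cao} multiplied by $n$, with $(\lambda,\eta)=\frac{n(1+1/a)}3(\lambda_g,\lambda_h)$. For $r\in[p]$, the parameter class is
\[
\mathbb{K}(r,s)=\big\{\X\in\mathbb{B}:\ \X\text{ has tubal rank at most }r,\ \max_k\|\nabla_k\X\|_{\ell_0}\le s\big\}.
\]
The choice $s=N$ removes the sparsity constraint and gives the class in Theorem~2 of~\cite{Cao}.

\subsection{Upper Bound Analysis}
The first two assumptions are those of~\cite{Cao} on the noise. The third is a two-sided form of its sampling conditions, and the fourth describes the regime of its experiments.
\begin{assumption}
$0<\underline\sigma^2\le F''(x)\le\overline\sigma^2$ for $|x|\le\alpha$.
\end{assumption}
\begin{assumption}
There is $\delta_\alpha>0$ with $\Ex\exp(|Y-F'(x)|/\delta_\alpha)\le e$ whenever $Y$ has natural parameter $x\in[-\alpha,\alpha]$.
\end{assumption}
\begin{assumption}
$\mu^{-1}\le N\pi_o\le\mu$ for every index $o$, where $\mu\ge1$ is a constant.
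\end{assumption}
\begin{assumption}
$\kappa_0N\le n\le N$ for a constant $\kappa_0>0$.
\end{assumption}

\begin{definition}[rate function]
For $d=rp^2\le s\le N$ and $0<a\le\infty$, let $Q=\min\{Q_1,Q_2,Q_3,Q_4\}$, where
\[
Q_1=d^{3/4}N^{1/4},\qquad Q_2=(ds)^{1/2},\qquad Q_3=(ad)^{6/7},\qquad Q_4=(a^2d^2s/p)^{1/3}.
\]
\end{definition}
These four terms come from balancing two functions of a length scale $\ell>0$:
\begin{equation}\label{bv}
\mathsf b(\ell)=\min\{d\ell,\ da\sqrt{\ell/p}\},\qquad\mathsf v(\ell)=\min\{N/\ell^3,\ s/\ell\}.
\end{equation}
The first is strictly increasing, the second is strictly decreasing, and $\mathsf b(1)\le d\le s=\mathsf v(1)$. They therefore meet at a unique $\ell_*\ge1$. Their common value is $\min_\ell\max\{\mathsf b(\ell),\mathsf v(\ell)\}$, which is the smallest of the four values at which a branch of $\mathsf b$ meets a branch of $\mathsf v$. Those values are $Q_1,\dots,Q_4$, so
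\begin{equation}\label{cross}
\mathsf b(\ell_*)=\mathsf v(\ell_*)=Q.
\end{equation}

\begin{theorem}\label{thm1}
Assume H1--H3 and let $0<a\le\infty$. In each case below there are deterministic $\lambda,\eta$ such that the bound holds for every $\Xs\in\mathbb{K}(r,s)$ and every choice of TDTV$_a$ estimate.
\begin{enumerate}[label=(\alph*)]
\item If H4 holds and $d\le s\le N$, then $\Ex\,\mse(\Xh)\le C(d+Q)/N$.
\item If $s=N$ and $Cp^2\log p\le n\le N$, then $\Ex\,\mse(\Xh)\le C\big(d+\min\{Q_1,(a\sqrt\kappa\,d)^{6/7}\}\big)/n$.
\item If H4 holds and $1\le s\le d$, then $\Ex\,\mse(\Xh)\le Cs\log^3p/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}, which also gives $\lambda$ and $\eta$.
\end{proof}

\begin{remark}
For $a\le d^{1/6}\kappa^{-1/2}$, part (b) gives $Crp^2/n$, the order of the minimax lower bound in~\cite{Cao}. The constant is uniform as $a\to0$. In the present setting, this answers the question left in Remark~4 of~\cite{Cao}. Part (c) is included to complete the range of $s$. For $a=\infty$ it is a completion analogue of the denoising bound in~\cite{HR}.
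\end{remark}

\subsection{Lower Bound Analysis}
The next theorem is the main result. In parts (b) and (c), one tensor and one event serve for all the tunings considered. The bounds thus apply to data-driven tuning, and even to a grid search that knows $\Xs$.

\begin{theorem}\label{thm2}
Assume H1--H4. There are constants $c,C_0>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $2\le s\le N$, every estimator satisfies $\sup_{\Xs\in\mathbb{K}(r,s)}\Ex\,\mse\ge c\min(d,s)/N$.
\item Let $0<a\le\infty$, $d\le s\le N$ and $Q\ge C_0d$. There are an explicit $\Xs\in\mathbb{K}(r,s)$ and an event of probability at least $3/4$ on which, for all $\lambda,\eta\ge0$ and all TDTV$_a$ estimates,
\begin{align*}
\mse(\Xh)&\ge cQ/N&&\text{if }Q=\min\{Q_1,Q_2,Q_3\},\\
\mse(\Xh)&\ge cQ/(N\log p)\quad\text{or}\quad\|\Xh\|_\infty=\alpha&&\text{otherwise.}
\end{align*}
\item Let $1\le a\le\infty$ and $2d\le s\le N$. There are an explicit $\Xs\in\mathbb{K}(r,s)$ and an event of probability at least $3/4$ on which all TDTV$_a$ estimates with $\lambda\le\sqrt p\,\eta$ satisfy $\mse(\Xh)\ge cs/N$.
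\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

Define the optimally tuned risk by $\mathcal R_a(r,s)=\inf\sup_{\Xs\in\mathbb{K}(r,s)}\Ex\,\mse(\Xh)$. The infimum is over all procedures that choose $(\lambda,\eta)$, possibly from the data, and return a TDTV$_a$ estimate.

\begin{corollary}\label{cor}
Under H1--H4, for every $r\in[p]$,
\[
\mathcal R_a(r,N)\asymp
\begin{cases}
r/p,&0<a\le(rp^2)^{1/6},\\
(ar)^{6/7}p^{-9/7},&(rp^2)^{1/6}\le a\le(p^5/r)^{1/8},\\
(r/p)^{3/4},&(p^5/r)^{1/8}\le a\le\infty.
\end{cases}
\]
Moreover, for $d\le s\le N$ and $p^{5/8}\le a\le\infty$,
\[
\mathcal R_a(r,s)\asymp\frac rp\,\min\Big\{\Big(\frac pr\Big)^{1/4},\ \Big(\frac s{rp^2}\Big)^{1/2}\Big\},
\]
whereas the minimax risk over $\mathbb{K}(r,s)$ has order $r/p$.
\end{corollary}
\begin{proof}
If $s=N$, then $\mathsf v(\ell)=N/\ell^3$ for $\ell\ge1$, so $Q=\min\{Q_1,Q_3\}$. If $a\ge p^{5/8}$, then $\mathsf b(\ell)=d\ell$ for $\ell\le p^{1/4}$, and $d\ell$ meets $\mathsf v$ in that interval, so $Q=\min\{Q_1,Q_2\}$. In both cases Theorem~\ref{thm1}(a) and Theorem~\ref{thm2}(a),(b) give $\mathcal R_a\asymp(d+Q)/N$, which yields the displayed rates. The minimax claim follows from Theorem~\ref{thm2}(a) and from Theorem~\ref{thm1}(a) with $a=1$.
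\end{proof}

\begin{remark}
Take $r=1$. The risk has order $p^{-1}$ at $a=0.5$, and order $p^{-3/4}$ throughout the range $a\ge c\alpha\sqrt N$ of~\cite{Cao}. The full loss already occurs at $s=p^{5/2}$, where only a fraction $p^{-1/2}$ of the gradient entries can be nonzero.
\end{remark}

\begin{remark}
For a nonzero tensor and a unitary transform, condition (23) of~\cite{Cao} implies $\lambda_h\ge\lambda_g$. By Theorem~\ref{thm2}(c), when $a\ge1$ and $s\ge2d$, no bound proved under that condition can be of smaller order than $s/N$. The tunings in Theorem~\ref{thm1}(a) instead have $\lambda_h\le Cp^{-1/2}\lambda_g$.
\end{remark}

\subsection{Discussion on Proof Techniques}
The functions in~\eqref{bv} have the following interpretation. A gradient penalty acts weakly on slowly varying noise. The spectral penalty removes the noise at length scales up to $\ell$ only if $\lambda$ is at least of order $\sqrt{p\ell}$. This costs $\min(\lambda^2,\lambda a)$ for each of the $rp$ singular values of the signal, or $\mathsf b(\ell)$ in total. The noise at longer scales can be left in the estimate, at cost $N/\ell^3$. It can also be removed by the entrywise penalty with $\eta\asymp\ell^{-1/2}$, at cost $s/\ell$. A small $a$ allows a large $\lambda$ at little cost.

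The upper bounds in~\cite{HR,Cao} control the noise through the pseudoinverse of the difference operator. We instead expand the noise in the Haar basis, whose relation to TV is classical (see~\cite{NW,HR}). At long scales we assign the small Haar coefficients to $\sT_a$ and the rare large ones to $\sC_a$, which avoids logarithmic factors. Random sampling is handled by an offset Rademacher process, in the sense of~\cite{LRS}.

For the lower bound, the seminorm arguments of~\cite{Bellec} do not apply directly, because $P$ is not convex and competitors must stay in $\mathbb{B}$. We compare an accurate minimizer with three feasible tensors: its mixture with a smooth fit to the noise, a locally shrunken copy of its own error, and zero. The last comparison is needed when $\psi_a$ saturates. It uses the noise estimate from the upper bound, which applies because the first two comparisons have already forced $\lambda$ to be large.

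\section{Conclusion}
For cubic tensors of bounded tubal rank, observed at a fixed sampling ratio, we have determined the order of the optimally tuned TDTV$_a$ risk for every $a$. When $r=o(p)$, the estimator is minimax optimal exactly when $a=\mathcal O((rp^2)^{1/6})$. Three questions remain open. In the regime where $Q_4$ is the strict minimum, our lower bound loses a logarithm and does not cover minimizers that touch the box. We prove no lower bound for vanishing sampling ratios. Finally, the results concern global minimizers, as do those of~\cite{Cao}, and we do not show that any algorithm finds one when $a$ is small.

\appendices
\section{Some Auxiliary Lemmas}
\begin{lemma}\label{decomp}
For $\Xs\in\mathbb{K}(r,s)$ and every tensor $\Delta$,
\begin{align*}
\sC_a(\Xs+\Delta)&\ge\sC_a(\Xs)+\sC_a(\Delta)-12\min\{rpa,\ \sqrt{rp}\,\|\Delta\|_F\},\\
\sT_a(\Xs+\Delta)&\ge\sT_a(\Xs)+\sT_a(\Delta)-12\min\{sa,\ \sqrt s\,\|\Delta\|_F\}.
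\end{align*}
\end{lemma}
\begin{proof}
Let $A=(\nabla_k\Xs)^{[\omega]}$ and $G=(\nabla_k\Delta)^{[\omega]}$. By~\eqref{slices}, $\operatorname{rank}A\le r$. Proposition~\ref{mirsky}, applied to $A$ and $-G$, gives
\[
\sum_i\psi_a(\sigma_i(A+G))\ge\sum_i\psi_a(\sigma_i(A))+\sum_i\psi_a(\sigma_i(G))-2\sum_{i\le r}\psi_a(\sigma_i(G)).
\]
For each $k$, Cauchy--Schwarz gives $\sum_\omega\sum_{i\le r}\psi_a(\sigma_i(G))\le\min\{rpa,2\sqrt{rp}\|\Delta\|_F\}$. Summing over $k$ proves the first claim. For the second, use $\psi_a(|x+y|)\ge\psi_a(|x|)-\psi_a(|y|)$ on the support of $\nabla_k\Xs$ and argue in the same way.
\end{proof}

For the next lemma, let $(w_t,\zeta_t)$ be i.i.d., with $w_t$ as in H3, $\Ex[\zeta_t\mid w_t]=0$, and $\Ex[e^{|\zeta_t|/b}\mid w_t]\le e$ for a constant $b$. For a function $R\ge0$ with $R(0)=0$, put
\[
\Sigma=\kappa^{-1/2}\sum_{t=1}^n\zeta_t\mathcal E_{w_t},\qquad
H_R(\Sigma)=\sup_\Delta\big\{\ip\Sigma\Delta-\|\Delta\|_F^2-R(\Delta)\big\},
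\]
where the supremum is over all real tensors. Let $m_0$ be the power of two in $[p^{1/3},2p^{1/3})$.

\begin{lemma}\label{noise}
Let $\ell\in\{1,2,4,\dots,m_0\}$ and $0<a\le\infty$. For a sufficiently large $C$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $Cp^2\log p\le n\le N$ and $R=C(\sqrt{p\ell}+p/a)\sC_a$, then $\Ex H_R(\Sigma)\le CN/\ell^3$.
\item If H4 holds and $R=C(\sqrt{p\ell}+p/a)\sC_a+C\ell^{-1/2}\sT_\infty$, then $\Ex H_R(\Sigma)\le Cp^2$.
\item If H4 holds and $R=C(\log p+a^{-1}\log^3p)\sT_a$, then $\Ex H_R(\Sigma)\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to independent entries.} The function $H_R$ is convex, and $0\le H_R(\Sigma)\le\|\Sigma\|_F^2$. By Jensen's inequality we may subtract from each $\zeta_t$ a copy that is conditionally independent given $w_t$. So assume that $\zeta_t$ is conditionally symmetric. Jensen's inequality also shows that, with $\kappa$ held fixed, $\Ex H_R$ is nondecreasing in the number of summands. A Poisson variable of mean $2n$ is at least $n$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore take the number of summands to be such a variable.

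The entries of $\Sigma$ are now independent and symmetric, and
\[
\log\Ex e^{\nu\Sigma_o}=2n\pi_o\big(\Ex[\cosh(\nu\zeta_1/\sqrt\kappa)\mid w_1=o]-1\big)\le C\nu^2\qquad(|\nu|\le c\sqrt\kappa).
\]
Hence, for every real $\V$ with $\|\V\|_F\le1$,
\begin{equation}\label{mgf}
\Ex e^{\nu\ip\Sigma\V}\le e^{C\nu^2}\qquad(|\nu|\le c\sqrt\kappa/\|\V\|_\infty).
\end{equation}
Also $\Ex\|\Sigma\|_F^4\le CN^2\kappa^{-2}\le Cp^8$. By Cauchy--Schwarz, an event of probability at most $p^{-8}$ contributes at most $C$ to $\Ex H_R$, and may be discarded.

\emph{Step 2: Haar expansion.} For $j\in\{2,4,\dots,p\}$, divide $[p]$ into $p/j$ intervals of length $j$. Let the columns of $U_{j,0}$ be their normalized indicators. Let the columns of $U_{j,1}$ be the corresponding Haar vectors, equal to $\pm j^{-1/2}$ on the two halves of an interval. Summation by parts gives $U_{j,1}^T=V_jD$, where each row of $V_j$ is supported on its own interval and has entries of modulus at most $\sqrt j/2$. In particular, $\|V_j\|\le j/2$.

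For $e\in\{0,1\}^3\setminus\{0\}$, the tensor products of columns of $U_{j,e_1},U_{j,e_2},U_{j,e_3}$ are the Haar tensors of side $j$ and type $e$. If such a tensor $\V$ is supported on the cube $B$ and $e_k=1$, the same summation by parts gives
\begin{equation}\label{haartv}
|\ip\V\Delta|\le\tfrac12j^{-1/2}\sum_{o\in B}|(\nabla_k\Delta)_o|.
\end{equation}
Take $m=\ell$ in (i), $m=m_0$ in (ii), and $m=p$ in (iii). Let $\Pi_m$ average over the dyadic cubes of side $m$. The Haar tensors with $j\le m$ form an orthonormal basis of the kernel of $\Pi_m$, and
\begin{equation}\label{low}
\ip{\Pi_m\Sigma}\Delta\le\tfrac12\|\Pi_m\Sigma\|_F^2+\tfrac12\|\Delta\|_F^2,\qquad\Ex\|\Pi_m\Sigma\|_F^2\le CN/m^3.
\end{equation}
Let $g_{j,e}$ be the $(p/j)\times(p/j)\times(p/j)$ array of Haar coefficients of $\Sigma$. For fixed $(j,e)$ its entries are independent and symmetric. Under H4, \eqref{mgf} shows that each entry $g$ satisfies $\Ex e^{c|g|}\le C$.

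\emph{Step 3: splitting the coefficients in (i) and (ii).} For $j\le\ell$, put $g'_{j,e}=g_{j,e}$ and $v_j=1$. For $\ell<j\le m$, which occurs only in (ii), put $T_j=(j/\ell)^{1/4}$ and $v_j=T_j^{-6}$, and define $g'=g\mathbf 1\{|g|>T_j\}$ entrywise. By~\eqref{haartv}, the coefficients $g-g'$ contribute to $\ip\Sigma\Delta$ at most
\begin{equation}\label{small}
C\sum_{j>\ell}T_jj^{-1/2}\,\sT_\infty(\Delta)\le C\ell^{-1/2}\sT_\infty(\Delta).
\end{equation}
For $j>\ell$ and $|\nu|\le c/2$, symmetry gives
\begin{equation}\label{trunc}
\Ex e^{\nu g'}\le1+\nu^2\Ex\big[g^2e^{c|g|/2}\mathbf 1\{|g|>T_j\}\big]\le1+\nu^2T_j^{-6}\Ex\big[g^8e^{c|g|/2}\big]\le e^{Cv_j\nu^2}.
\end{equation}

\emph{Step 4: spectral norms.} Let $\Z_{j,e}$ be the tensor with Haar coefficients $g'_{j,e}$, and put $K=p/j$. The columns of $U_{j,e_3}$ are translates of one another. Hence $U_{j,e_3}^Tf_\omega=\rho z$, where $\rho=\|U_{j,e_3}^Tf_\omega\|_2\le1$ and $|z_u|=K^{-1/2}$ for all $u$. Therefore
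\[
\Z_{j,e}^{[\omega]}=\rho\,U_{j,e_1}AU_{j,e_2}^T,\qquad A=A_{j,e,\omega}=\sum_{u=1}^Kz_u\,g'_{j,e}(:,:,u).
\]
Each of $\operatorname{Re}A$ and $\operatorname{Im}A$ has independent symmetric entries, whose moment generating functions are at most $e^{Cv_j\nu^2}$ for $|\nu|\le h_j$. For $j\le\ell$, \eqref{mgf} allows $h_j=c\sqrt{\kappa p}$, since the relevant tensor $\V$ has $\|\V\|_\infty\le p^{-1/2}$. For $j>\ell$, \eqref{trunc} allows $h_j=c\sqrt K$, and then $v_jh_j^2\ge cp/j^{5/2}\ge cp^{1/6}$. In both cases $v_jh_j^2$ exceeds any prescribed multiple of $\log p$, once the constant in (i) and $p$ are large enough.

By Chernoff's bound, such an entry exceeds $x$ in modulus with probability at most $2e^{-x^2/(4Cv_j)}$, for $x\le2Cv_jh_j$. Replace it by zero when its modulus exceeds $2Cv_jh_j$. The new entry is symmetric, has sub-Gaussian norm at most $C\sqrt{v_j}$, and differs from the old one with probability at most $2e^{-cv_jh_j^2}$. There are at most $Cp^3$ entries in all, and $K\ge p^{2/3}/2$. Proposition~\ref{subg} and a union bound show that, with probability at least $1-p^{-8}$,
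\[
\|A_{j,e,\omega}\|\le C\sqrt{v_jp/j}\qquad\text{for all }j\le m\text{ and all }e,\omega.
\]

\emph{Step 5: comparison with $\sC_a$.} Define
\[
B_{j,1,\omega}=U_{j,1}^T\Delta^{[\omega]},\qquad B_{j,2,\omega}=\Delta^{[\omega]}U_{j,1},\qquad B_{j,3,\omega}=\|U_{j,1}^Tf_\omega\|_2\,\Delta^{[\omega]}.
\]
From $U_{j,1}^T=V_jD$, $\|Df_\omega\|_2=|\tau_\omega|$, \eqref{slices} and Bessel's inequality,
\begin{equation}\label{Bj}
\sigma_i(B_{j,k,\omega})\le j\,\sigma_i\big((\nabla_k\Delta)^{[\omega]}\big),\qquad\sum_j\|B_{j,k,\omega}\|_F^2\le\|\Delta^{[\omega]}\|_F^2.
\end{equation}
If $e_k=1$, then $|\ip{\Z_{j,e}^{[\omega]}}{\Delta^{[\omega]}}|\le\|A_{j,e,\omega}\|\,\|B_{j,k,\omega}\|_*$. On the event of Step 4, Parseval's identity thus gives
\[
\sum_{j,e}\ip{\Z_{j,e}}\Delta\le\sum_{k,\omega,i}\sum_j\gamma_j\,\sigma_i(B_{j,k,\omega}),\qquad\gamma_j=C\sqrt{v_jp/j}.
\]
Summing geometric series, $\sum_jj\gamma_j\le C\sqrt{p\ell}$ and $\sum_j\gamma_j^2\le Cp$. Fix $(k,\omega,i)$ and write $x=\sigma_i((\nabla_k\Delta)^{[\omega]})$ and $y_j=\sigma_i(B_{j,k,\omega})$. If $x\le a$, then~\eqref{Bj} gives $\sum_j\gamma_jy_j\le C\sqrt{p\ell}\,\psi_a(x)$. If $x>a$, then $\psi_a(x)\ge a/2$, and
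\[
\sum_j\gamma_jy_j\le\frac16\sum_jy_j^2+\frac32\sum_j\gamma_j^2\le\frac16\sum_jy_j^2+C\,\frac pa\,\psi_a(x).
\]
Summing over $(k,\omega,i)$ and using~\eqref{Bj} again,
\[
\sum_{j,e}\ip{\Z_{j,e}}\Delta\le\tfrac12\|\Delta\|_F^2+C(\sqrt{p\ell}+p/a)\,\sC_a(\Delta).
\]
Together with~\eqref{low} and~\eqref{small}, this proves (i) and (ii).

\emph{Step 6: proof of (iii).} With probability at least $1-p^{-8}$, all Haar coefficients of $\Sigma$ have modulus at most $C\log p$. Call a dyadic cube rough if it contains an index $o$ with $|(\nabla_k\Delta)_o|>a$ for some $k$. There are at most $2a^{-1}\sT_a(\Delta)\log_2p$ rough cubes. By $xy\le(x^2+y^2)/2$, they contribute at most $\frac12\|\Delta\|_F^2+Ca^{-1}\sT_a(\Delta)\log^3p$ to $\ip\Sigma\Delta$. By~\eqref{haartv}, the other cubes contribute at most $C\,\sT_a(\Delta)\log p$. Adding~\eqref{low} completes the proof.
\end{proof}

\section{Proof of Theorem 1}\label{appB}
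Let $\xi_t=Y_t-F'(\Xs_{w_t})$. For $\Delta\in\mathbb{B}-\Xs$ put
\[
q_t(\Delta)=F(\Xs_{w_t}+\Delta_{w_t})-F(\Xs_{w_t})-Y_t\Delta_{w_t}.
\]
By H1 and H3, $\sum_t\Ex q_t(\Delta)\ge3c_0\kappa\|\Delta\|_F^2$, where $c_0=\underline\sigma^2/(6\mu)$. As a function of $\Delta_{w_t}$, $q_t$ is Lipschitz with constant $|\xi_t|+2\alpha\overline\sigma^2$. Rescale by
\[
\Delta'=\sqrt\kappa\,\Delta,\qquad a'=\sqrt\kappa\,a,\qquad\lambda'=\lambda/\sqrt\kappa,\qquad\eta'=\eta/\sqrt\kappa,
\]
so that $P(\Delta)=\lambda'\sC_{a'}(\Delta')+\eta'\sT_{a'}(\Delta')$. Lemma~\ref{decomp} and the AM--GM inequality give
\[
P(\Xs+\Delta)-P(\Xs)\ge P(\Delta)-c_0\|\Delta'\|_F^2-C\Gamma,\qquad
\Gamma=rp\,\lambda'\min(a',\lambda')+s\,\eta'\min(a',\eta').
\]
For $\hat\Delta=\Xh-\Xs$, optimality gives $\sum_tq_t(\hat\Delta)+P(\Xh)-P(\Xs)\le0$. Consequently,
\[
c_0\kappa\|\hat\Delta\|_F^2\le C\Gamma+\sup_{\Delta\in\mathbb{B}-\Xs}\Big\{\sum_t(\Ex q_t-q_t)(\Delta)-c_0\|\Delta'\|_F^2-P(\Delta)\Big\}.
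\]
Take expectations. Symmetrization replaces the centered sum by $2\sum_t\varepsilon_tq_t(\Delta)$. Proposition~\ref{contr} then replaces it by $c_0\ip\Sigma{\Delta'}$, where $\Sigma$ is formed from $\zeta_t=2\varepsilon_t(|\xi_t|+2\alpha\overline\sigma^2)/c_0$. By H2, these variables satisfy the hypotheses of Lemma~\ref{noise}. Since $\kappa\|\hat\Delta\|_F^2=n\,\mse(\Xh)$, we obtain
\begin{equation}\label{master}
n\,\Ex\,\mse(\Xh)\le C\Gamma+\Ex\sup_{\|\Delta'\|_\infty\le2\alpha}\Big\{\ip\Sigma{\Delta'}-\|\Delta'\|_F^2-\frac{\lambda'}{c_0}\sC_{a'}(\Delta')-\frac{\eta'}{c_0}\sT_{a'}(\Delta')\Big\}.
\end{equation}

\emph{Parts (a) and (b).} In this paragraph $\mathsf b$, $\ell_*$ and $Q$ are computed with $a'$ in place of $a$, which cannot increase $Q$. For a power of two $\ell\le m_0$, take $\lambda'=C(\sqrt{p\ell}+p/a')$. If $p/a'\ge\sqrt{p\ell}$, then $\lambda'a'\le Cp$. Otherwise $\lambda'\le C\sqrt{p\ell}$. In either case the first term of $\Gamma$ is at most $C(d+\mathsf b(\ell))$. With $\eta'=0$, Lemma~\ref{noise}(i) gives
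\begin{equation}\label{up1}
n\,\Ex\,\mse(\Xh)\le C\big(d+\mathsf b(\ell)+N/\ell^3\big).
\end{equation}
If $a'\ge1$, then $\sT_\infty(\Delta')\le(1+4\alpha)\sT_{a'}(\Delta')$ in~\eqref{master}. With $\eta'=C\ell^{-1/2}$ and under H4, Lemma~\ref{noise}(ii) then gives
\begin{equation}\label{up2}
n\,\Ex\,\mse(\Xh)\le C\big(d+\mathsf b(\ell)+s/\ell\big).
\end{equation}
If $a'<1$ or $\ell_*>m_0$, use~\eqref{up1} with $\ell=m_0$. Here $\mathsf b(m_0)\le\max(d,Q)$ and $N/m_0^3\le d$. Otherwise let $\ell$ be the power of two in $[\ell_*,2\ell_*)$, and use~\eqref{up1} if $N/\ell^3\le s/\ell$ and~\eqref{up2} if not. By~\eqref{cross}, the bound is always at most $C(d+Q)$, which proves (a). When $s=N$, only~\eqref{up1} is used, so H4 is not needed. This proves (b).

\emph{Part (c).} Take $\lambda'=0$ and $\eta'=C(\log p+\log^3p/a')$. Then $\eta'\min(a',\eta')\le C\log^3p$. The claim follows from~\eqref{master} and Lemma~\ref{noise}(iii).\hfill$\square$

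\section{Proof of Theorem 2}\label{appC}
\subsection{The Hard Tensor}
Suppose that $2d\le s\le N$, and fix a number $E$ with $1\le E\le\frac14\min(1,\alpha^2)s$. Let $r'$ be the largest power of two with $r'\le r$, and let $q$ be the largest power of two with $2qp^2\le s$. Then $r'\le q\le p/2$ and $qp^2>s/4$.

Take an $r'\times r'$ Hadamard matrix and replace each entry by a constant block of size $(q/r')\times(p/r')$. Place the $q$ resulting rows in rows $2,4,\dots,2q$ of a $p\times p$ matrix $S$ whose other rows are zero. Let $h\in\{\pm1\}^p$ be the Rudin--Shapiro sequence. It satisfies $|\sum_ih_iz^i|\le\sqrt{2p}$ for $|z|=1$~\cite{Rudin}. Define
\[
\Xs_{i_1,i_2,i_3}=\beta\,S_{i_1,i_2}h_{i_3},\qquad\beta=\sqrt{\frac E{qp^2}},\qquad\theta=\sqrt{\frac E{rp}}.
\]
This tensor has the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item $\|\Xs\|_F^2=E$ and $\|\Xs\|_\infty=\beta\le2\sqrt{E/s}\le\min(1,\alpha)$. The support lies in $I=[2q]\times[p]\times[p]$, and $|I|\le s$.
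\item $\nabla_1\Xs$ has exactly $2qp^2$ nonzero entries, all of modulus $\beta$. The other two gradients have at most $qp^2$ nonzero entries. Every Fourier slice of $\Xs$ is a multiple of $S$. Hence $\Xs\in\mathbb{K}(r,s)$.
\item The Fourier slices of $\nabla_1\Xs$ have, in total, at least $rp/6$ singular values that are at least $\theta$.
\end{enumerate}
To check (P3), let $\hat h_\omega=\sum_if_\omega(i)h_i$. We have $|\hat h_\omega|^2\le2$ and $\sum_\omega|\hat h_\omega|^2=p$, so $|\hat h_\omega|^2\ge1/2$ for at least $p/3$ frequencies. The matrix $DS$ contains each nonzero row of $S$ twice, with opposite signs. It therefore has $r'$ singular values equal to $\sqrt{2qp/r'}$. Finally, $(\nabla_1\Xs)^{[\omega]}=\beta\hat h_\omega DS$ and $\beta\sqrt{qp/r'}\ge\theta$.

\subsection{Two Necessary Conditions on the Tuning}
Put $\Xi=\sum_t\xi_t\mathcal E_{w_t}$, where $\xi_t=Y_t-F'(\Xs_{w_t})$, and let $\M=\sum_t\mathcal E_{w_t}$. The gradient of the loss has entries $L'(\X)_o=-\Xi_o+\M_o(F'(\X_o)-F'(\Xs_o))$. For $\X\in\mathbb{B}$ and $\V$ supported on a set $J$, it follows that
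\begin{equation}\label{grad}
\ip{L'(\X)}\V\le-\ip\Xi\V+\overline\sigma^2\|\V\|_\infty\|\M_J\|_F\|\X-\Xs\|_F.
\end{equation}
We have $\Ex\Xi_o^2\le C$, $\Ex e^{\M_o}\le C$ and $\Ex\ip\Xi\Xs^2\le CE$. By Markov's inequality, with probability at least $15/16$,
\begin{equation}\label{event}
\|\Xi\|_F+\|\M\|_F\le C\sqrt N,\quad\|\Xi_I\|_F+\|\M_I\|_F\le C\sqrt s,\quad|\ip\Xi\Xs|\le C\sqrt E,\quad\|\M\|_\infty\le C\log p.
\end{equation}

\begin{lemma}\label{tests}
Let $a\ge1$, and let $\ell$ be a power of two with $2\le\ell\le p^{1/3}$. There is an event of probability at least $7/8$ on which~\eqref{event} holds and the following is true. Whenever $\lambda,\eta\ge0$, $0<\epsilon\le1$, and some TDTV$_a$ estimate satisfies $\|\Xh-\Xs\|_F\le\epsilon\sqrt E$, we have
\begin{gather}
\sqrt{E\ell^3/N}+\frac\lambda{\sqrt{p\ell}}+\eta\sqrt\ell\ge c,\label{I}\\
\lambda rp\min(a,\theta)+\eta\sqrt{sE}\le C\big(E+\lambda rp\min(a,\epsilon\theta)+\epsilon\eta\sqrt{sE}\big).\label{II}
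\end{gather}
The constants do not depend on $E$, $\ell$ or $\epsilon$.
\end{lemma}
\begin{proof}
Write $\Delta=\Xh-\Xs$.

\emph{Step 1: a smooth tensor correlated with the noise.} For each dyadic cube $B$ of side $\ell$, let $\phi_B$ equal $\prod_{k=1}^3\sin^2(\pi i_k/\ell)$ at $(i_1,i_2,i_3)\in B$, and zero elsewhere. Put $g_B=\ip\Xi{\phi_B}$ and $\Z=\sum_B\operatorname{sign}(g_B)\phi_B$. Then $\|\Z\|_\infty\le1$ and $\ip\Xi\Z=\sum_B|g_B|$.

Each $g_B$ is a sum of i.i.d.\ centered variables, and H1--H4 give $\Ex g_B^2\asymp\ell^3$ and $\Ex g_B^4\le C\ell^6$. By H\"older's inequality, $\Ex|g_B|\ge(\Ex g_B^2)^{3/2}(\Ex g_B^4)^{-1/2}\ge c\ell^{3/2}$. Resampling the $t$-th observation changes $\sum_B|g_B|$ by at most $|\xi_t|+|\xi_t'|$, where $\xi_t'$ is the new noise value. The Efron--Stein inequality therefore bounds the variance of this sum by $CN$. By Chebyshev's inequality,
\begin{equation}\label{corr}
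\ip\Xi\Z\ge cN\ell^{-3/2}
\end{equation}
except with probability $C\ell^3/N\le1/16$. The event of the lemma is the one on which~\eqref{event} and~\eqref{corr} both hold.

The product of squared sines and its gradient vanish on the faces of each continuous cube of side $\ell$. So $\Z$ is the restriction to the grid of a periodic $C^1$ function whose gradient is bounded by $C/\ell$ and is $C/\ell^2$-Lipschitz. For $\mathcal G=\nabla_k\Z$, we get $\|\mathcal G\|_\infty\le C/\ell$ and $\|\nabla_3\mathcal G\|_\infty\le C/\ell^2$. The columns of every Fourier slice of $\Z$ lie in the span of the $p/\ell$ one-dimensional bumps, so $\operatorname{rank}\mathcal G^{[\omega]}\le p/\ell$ by~\eqref{slices}. Also $\sum_\omega(1+\ell^2|\tau_\omega|^2)^{-1}\le Cp/\ell$. By Cauchy--Schwarz,
\[
\sum_\omega\|\mathcal G^{[\omega]}\|_*\le\sqrt{p/\ell}\,\sum_\omega\|\mathcal G^{[\omega]}\|_F\le\frac{Cp}\ell\big(\|\mathcal G\|_F^2+\ell^2\|\nabla_3\mathcal G\|_F^2\big)^{1/2}.
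\]
Thus $\sC_\infty(\Z)\le Cp\sqrt N/\ell^2$ and $\sT_\infty(\Z)\le CN/\ell$.

\emph{Step 2: proof of~\eqref{I}.} For $0<u<1$, the tensor $(1-u)\Xh+u\alpha\Z$ lies in $\mathbb{B}$. By subadditivity, its penalty is at most $P(\Xh)+u\alpha(\lambda\sC_\infty(\Z)+\eta\sT_\infty(\Z))$. Comparing it with $\Xh$ and letting $u\to0$ gives
\[
0\le\ip{L'(\Xh)}{\alpha\Z-\Xh}+\alpha\lambda\sC_\infty(\Z)+\alpha\eta\sT_\infty(\Z).
\]
By~\eqref{grad}, \eqref{event} and $\|\Xh\|_F\le2\sqrt E$, the inner product is at most $-\alpha\ip\Xi\Z+C\sqrt{NE}$. Insert~\eqref{corr} and the bounds of Step 1, and divide by $N\ell^{-3/2}$. This gives~\eqref{I}.

\emph{Step 3: proof of~\eqref{II}.} The tensor $\Delta$ can violate the box constraint only on $I$, so we shrink it there. Put $u=\beta/(\alpha+\beta)$. Let $W$ be the diagonal matrix with $W_{ii}=1-u$ for $i\le2q$ and $W_{ii}=1$ otherwise, and set $\X'=\Delta\times_1W$. Since $\|\Delta_I\|_\infty\le\alpha+\beta$, we have $\X'\in\mathbb{B}$.

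The difference $\X'-\Xh=-\Xs-u\Delta_I$ is supported on $I$, and its entries have modulus at most $2\beta$. Also $\|\X'-\Xs\|_F\le2\sqrt E$. Convexity of $L$, \eqref{grad} and~\eqref{event} give
\begin{equation}\label{lossdiff}
L(\X')-L(\Xh)\le\ip{L'(\X')}{\X'-\Xh}\le C\sqrt E+C\beta\sqrt{sE}\le CE.
\end{equation}
For $k=2,3$ we have $\nabla_k\X'=(\nabla_k\Delta)\times_1W$. For $k=1$ the same identity holds with an additional tensor, whose $i$-th horizontal slice is $(W_{i+1,i+1}-W_{ii})\Delta(i+1,:,:)$. That tensor has at most two nonzero horizontal slices, and its Frobenius norm is at most $\|\Delta\|_F$. Multiplication by $W$ increases neither singular values nor moduli of entries. By subadditivity,
\[
P(\X')\le P(\Delta)+\lambda\min\{2pa,\sqrt{2p}\,\|\Delta\|_F\}+\eta\sqrt2\,p\|\Delta\|_F.
\]
Now $\sqrt{rp}\,\|\Delta\|_F\le\epsilon rp\theta$ and $p\le\sqrt s$. Combining the last display with Lemma~\ref{decomp},
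\[
P(\Xh)-P(\X')\ge P(\Xs)-C\lambda rp\min(a,\epsilon\theta)-C\epsilon\eta\sqrt{sE}.
\]
By optimality and~\eqref{lossdiff}, the left side is at most $CE$. By (P2), (P3) and $\beta\le1\le a$, we have $P(\Xs)\ge c\lambda rp\min(a,\theta)+c\eta\sqrt{sE}$. This proves~\eqref{II}.
\end{proof}

\subsection{Proof of Part (b)}
Let $\delta>0$ be a small constant, fixed at the end of the argument. The constants $c,C$ in this subsection do not depend on $\delta$. Put
\[
C_0=\delta^{-2},\qquad E=\delta Q,\qquad\epsilon=\delta^7.
\]
From~\eqref{cross} and $Q\ge\delta^{-2}d$,
\begin{equation}\label{range}
\delta^{-2}\le\ell_*\le p^{1/3},\qquad a\sqrt{\ell_*/p}\ge\delta^{-2},\qquad s\ge Q\ell_*.
\end{equation}
In particular, $a\ge1$, $s\ge2d$ and $1\le E\le\delta s$. So the hard tensor is defined, and Lemma~\ref{tests} applies with $\ell$ the power of two in $(\ell_*/2,\ell_*]$. Work on its event. Suppose that, for some $\lambda,\eta$, an estimate has error $\Delta=\Xh-\Xs$ with $\|\Delta\|_F\le\epsilon\sqrt E$. Write $\Lambda=\lambda rp\min(a,\theta)$.

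We first show that $\Lambda$ is large. By~\eqref{cross}, we have $E\ell^3/N\le\delta$, $E\ell/s\le\delta$, and
\[
rp\min(a,\theta)\sqrt{p\ell}=\min\big\{da\sqrt{\ell/p},\ \sqrt{Ed\ell}\big\}\ge\sqrt{EQ/2}=E/\sqrt{2\delta}.
\]
Hence $\lambda/\sqrt{p\ell}\le\sqrt{2\delta}\,\Lambda/E$. For small $\delta$, \eqref{II} gives $\eta\sqrt{sE}\le C(E+\Lambda)$, so $\eta\sqrt\ell\le C\sqrt\delta\,(1+\Lambda/E)$. Then~\eqref{I} yields $c\le C\sqrt\delta\,(1+\Lambda/E)$. For small $\delta$ it follows that
\begin{equation}\label{big}
\Lambda\ge cE/\sqrt\delta.
\end{equation}
It remains to prove $\Lambda\le CE$, which contradicts~\eqref{big} once $\delta$ is small enough.

\emph{Case 1: $\theta\le a$.} Here $\lambda rp\min(a,\epsilon\theta)=\epsilon\Lambda$, so~\eqref{II} gives $\Lambda\le CE$.

In the remaining two cases $\theta>a$, so that $\Lambda=\lambda rpa$ and $Q\ge E>rpa^2$. Then $Qd\ell_*>d^2a^2\ell_*/p\ge Q^2$. With~\eqref{cross} and~\eqref{big}, this gives
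\begin{equation}\label{sat}
d\ell_*>Q,\qquad Q=rpa\sqrt{p\ell_*},\qquad\lambda\ge c\sqrt\delta\sqrt{p\ell_*}.
\end{equation}
Moreover, $\|\nabla_1\Delta\|_F^2\le4\epsilon^2rp\theta^2$. By Mirsky's inequality, at most $16\epsilon^2rp$ of the singular values in (P3) decrease by more than $\theta/2$ when $\Xs$ is replaced by $\Xh$. Therefore
\begin{equation}\label{count}
\text{the Fourier slices of }\nabla_1\Xh\text{ have at least }rp/12\text{ singular values that are at least }a/2.
\end{equation}

\emph{Case 2: $\theta>a$ and $N/\ell_*^3=Q$.} Let $\ell'$ be the power of two in $[\delta^2\ell_*,2\delta^2\ell_*)$. By~\eqref{range} and~\eqref{sat}, we have $1\le\ell'\le m_0$ and
\[
\sqrt{p\ell'}+p/a\le3\delta\sqrt{p\ell_*}\le C\sqrt\delta\,\lambda,\qquad N/\ell'^3\le\delta^{-6}Q=E/\epsilon.
\]
Apply Lemma~\ref{noise}(i) at scale $\ell'$ with $\zeta_t=\sqrt\kappa\,\xi_t$, so that $\Sigma=\Xi$. By Markov's inequality, $H_R(\Xi)\le CE/\epsilon$ with probability at least $7/8$. This event does not depend on $(\lambda,\eta)$, and its intersection with the event of Lemma~\ref{tests} has probability at least $3/4$. Evaluate the supremum defining $H_R$ at $\Delta/\epsilon$ and multiply by $\epsilon$. Since $\epsilon\psi_a(x/\epsilon)\le\psi_a(x)$, we obtain
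\[
\ip\Xi\Delta\le CE+C\sqrt\delta\,\lambda\,\sC_a(\Delta).
\]
By~\eqref{count}, $\sC_a(\Xh)\ge crpa$. Hence $\sC_a(\Delta)\le\sC_a(\Xh)+3rpa\le C\,\sC_a(\Xh)$.

Convexity gives $L(\Xs)-L(\Xh)\le\ip\Xi\Delta$. Together with~\eqref{grad} and~\eqref{event}, it also gives $L(0)-L(\Xs)\le\ip{L'(0)}{-\Xs}\le CE$. Comparing $\Xh$ with the zero tensor,
\[
\lambda\,\sC_a(\Xh)\le L(0)-L(\Xh)\le CE+C\sqrt\delta\,\lambda\,\sC_a(\Xh).
\]
For small $\delta$ this yields $\lambda\,\sC_a(\Xh)\le CE$, and so $\Lambda\le CE$.

\emph{Case 3: $\theta>a$ and $N/\ell_*^3>Q$.} By~\eqref{sat}, both $d\ell_*$ and $N/\ell_*^3$ exceed $Q$. Every branch in~\eqref{bv} is strictly monotone and is at least $Q$ at $\ell_*$. So every crossing that involves the branch $d\ell$ or the branch $N/\ell^3$ has value greater than $Q$. Thus $Q<\min\{Q_1,Q_2,Q_3\}$, and only the second assertion of part (b) is at issue. We may therefore also assume that $\|\Xh\|_\infty<\alpha$ and $\|\Delta\|_F^2\le\epsilon^2E/\log p$.

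The function $\varphi(u)=L(u\Xh)+P(u\Xh)$ is differentiable at $u=1$ and has a local minimum there. Also $\varphi(1)\le\varphi(0)$. Hence $\varphi(1)-\varphi'(1)\le\varphi(0)$, that is,
\[
P(\Xh)-\frac{\mathrm d}{\mathrm du}P(u\Xh)\Big|_{u=1}\le L(0)-L(\Xh)+\ip{L'(\Xh)}\Xh\le\frac{\overline\sigma^2}2\sum_o\M_o\Xh_o^2.
\]
The right side is at most $\overline\sigma^2(\beta\|\M_I\|_F\sqrt E+\|\M\|_\infty\|\Delta\|_F^2)\le CE$. On the left, $\psi_a(x)-x\psi_a'(x)=ax^2/(a+x)^2$ is nonnegative, and it is at least $a/9$ for $x\ge a/2$. By~\eqref{count}, the left side is at least $c\Lambda$. Again $\Lambda\le CE$.

Which case occurs depends only on $(p,r,s,a,\delta)$. Fix $\delta$ so small that each case contradicts~\eqref{big}. Since $\epsilon^2E=\delta^{15}Q$, part (b) follows with the constant $\delta^{15}$.

\subsection{Proof of Parts (c) and (a)}
For (c), apply Lemma~\ref{tests} with $E=\delta s$, $\epsilon=\delta$ and $\ell=2$, where $\delta$ is a small constant. Suppose that $\lambda\le\sqrt p\,\eta$ and $\|\Xh-\Xs\|_F\le\epsilon\sqrt E$. Then $\lambda rp\theta\le\eta\sqrt{dE}\le\eta\sqrt{sE}$. For small $\delta$, \eqref{II} thus gives $\eta\sqrt{sE}\le CE$, that is, $\eta\le C\sqrt\delta$. The left side of~\eqref{I} is then at most $C\sqrt\delta$, which is impossible for small $\delta$. Hence $\|\Xh-\Xs\|_F^2>\delta^3s$.

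For (a), choose $\lfloor\min(d,s/2)\rfloor$ indices in the first $r$ horizontal slices. Give them independent uniform values in $\{-\alpha,\alpha\}$, and set all other entries to zero. Every such tensor lies in $\mathbb{K}(r,s)$. Each chosen index is unobserved with probability at least $(1-\mu/N)^N\ge e^{-2\mu}$, and on that event its posterior variance is $\alpha^2$. The Bayes risk, and hence the minimax risk, is at least $c\min(d,s)/N$.\hfill$\square$

\end{document}
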